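# A BARRIER FOR THE FORCING TERMS OF INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact Newton method for a system $F(x)=0$ of $n$ equations in $n$ real unknowns may take any step for which

$$\|F(x_k)+F'(x_k)(x_{k+1}-x_k)\|\le\eta\|F(x_k)\|.$$

Dembo, Eisenstat and Steihaug proved that, for each $\eta<1$, all such methods obey a common linear convergence estimate, provided that the initial guess is good and the Jacobian at the root is nonsingular. For small $\eta$, some nonlinear systems need neither proviso. We ask how large $\eta$ can be for the most favorable such system, and find a barrier.

Let $n\ge10$ and $\eta=0.9$, in any norm. A polynomial system that satisfies the estimate for every initial guess is affine. A smooth system that satisfies it near a root, and whose Taylor series there is not zero, has a nonsingular Jacobian at that root. For the Euclidean norm and large $n$, both statements hold with $\eta=0.711$, and both fail for every $\eta<1/\sqrt2=0.707\ldots$. For systems with a regular homogeneous principal part of degree $1+p$, $0<p\le1$, the Euclidean barrier tends to exactly $\sqrt{2/(2+p)}$ as $n\to\infty$. Finally, for the Euclidean norm and $n\ge2$, the radius of convergence at a nonsingular root of a $C^1$ map can be chosen independently of $\eta$ only if the map is affine near the root.

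## 1. Introduction.

Let $F:R^n\to R^n$ be continuously differentiable, let $\|\cdot\|$ be a norm on $R^n$, and fix a forcing term $0<\eta<1$. We call a finite or infinite sequence $\{x_k\}$ an *$\eta$-sequence* if

$$\|F(x_k)+F'(x_k)(x_{k+1}-x_k)\|\le\eta\|F(x_k)\| \tag{1.1}$$

at each step, with the convention that it stops if it hits a root. These are the possible iterates of the inexact Newton methods of Dembo, Eisenstat and Steihaug [1]. Their Theorem 2.3 shows that, if $F(x^*)=0$ and $F'(x^*)$ is nonsingular, then there are constants $C$ and $t<1$ such that

$$\|x_k-x^*\|\le Ct^k\|x_0-x^*\| \tag{1.2}$$

for every $\eta$-sequence that starts close enough to $x^*$. Every $\eta<1$ is allowed.

Neither the good initial guess nor the nonsingular Jacobian is always needed. Write $|\cdot|$ for the Euclidean norm, and use it in (1.1). If $\eta<1/\sqrt2$, then both

$$F(x)=x+|x|^2x\qquad\text{and}\qquad F(x)=|x|^2x \tag{1.3}$$

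satisfy (1.2) for *all* $x_0$, although the second has $F'(0)=0$ (see the appendix). Can a better chosen system tolerate a forcing term near one? We may pick the degree, the coefficients and the norm. In the plane the answer is yes, since the complex map $z\mapsto z^2$ tolerates every $\eta<1$.

With many unknowns, which is the setting for which the methods were designed, the answer is no. We prove the following for $n\ge10$, $\eta\ge0.9$ and every norm.

(A) If $F$ is a polynomial map and (1.2) holds for all $\eta$-sequences, then $F$ is affine.

(B) If $F$ is $C^\infty$, its Taylor series at $x^*$ is not zero, and (1.2) holds for all $\eta$-sequences that start near $x^*$, then $F'(x^*)$ is nonsingular.

The value $0.9$ is used in practice as a cap on the forcing terms [3]. For the Euclidean norm and large $n$, we show that (A) and (B) hold already for $\eta\ge0.711$. Thus no system of either kind improves on (1.3) by as much as $0.004$.

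The earlier results known to us give conditions under which a forcing term is small enough, whether at a nonsingular root [4], [11] or at a singular one [6]. Our bounds go in the other direction, and they apply to each individual system. They concern the whole class (1.1), and do not say that a particular linear solver will produce a bad sequence. We do not close the gap between $1/\sqrt2$ and $0.711$, and we give no barrier for $3\le n\le7$.

In § 2, we study the iteration for homogeneous maps. In § 3, we obtain the barrier for such maps by comparing volumes. In § 4, we deduce (A), (B) and an asymptotically exact result for principal parts of degree $1+p$. In § 5, we drop all structural assumptions and determine when the radius of convergence in [1] can be independent of $\eta$.

## 2. Homogeneous systems.

In this section, we show that a homogeneous map with no nonzero root either has iterates that grow geometrically or has a bounded invariant set. We also deal with degenerate polynomial maps. We assume that $n\ge2$.

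DEFINITION. A $C^1$ map $H:R^n\to R^n$ is *homogeneous of degree* $m>1$ if $H(\lambda x)=\lambda^mH(x)$ for $\lambda>0$. It is *regular* if $H'(x)$ is nonsingular for all $x\ne0$. It is a *form* if its components are polynomials.

Put $b=1-1/m$. Euler's identity $H'(x)x=mH(x)$ shows that a regular map has no nonzero root. It also gives

$$H(x)+H'(x)(z-x)=H'(x)(z-bx).$$

The points that satisfy (1.1) strictly therefore form the open set

$$S(x)=\{z:\ \|H'(x)(z-bx)\|<\eta\|H(x)\|\}. \tag{2.1}$$

This set is empty if $H(x)=0$, and $S(\lambda x)=\lambda S(x)$ for $\lambda>0$.

DEFINITION. A *chain* is a sequence $x_0,\dots,x_l$ with $x_{k+1}\in S(x_k)$ for $k<l$. It is an *expanding loop* if $l\ge1$ and $x_l=\Lambda x_0$ for some $\Lambda>1$.

LEMMA 2.1. *If $H$ has no nonzero root, then there is a constant $C_0\ge1$ such that a chain leads from $x$ to $y$ whenever $|x|\ge C_0|y|>0$.*

*Proof.* By homogeneity and compactness of the unit sphere, there is an $\varepsilon>0$ such that $z\in S(x)$ whenever $x\neq0$ and $|z-bx|\le\varepsilon|x|$.

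Let $|x|>|y|>0$, let $l$ be the least integer with $b^l|x|\le|y|$, and put $\rho=(|y|/|x|)^{1/l}$. Then $b\le\rho<b^{1-1/l}$. There is a rotation $Q$ through an angle at most $\pi/l$, in a plane containing $x$ and $y$, such that $(\rho Q)^lx=y$. If $|x|/|y|$ is large enough, then $l$ is so large that $\rho Q-bI$ has Euclidean operator norm at most $\varepsilon$. The points $(\rho Q)^kx$ then form a chain. Q.E.D.

We call a set $K$ *star-shaped* if $\lambda K\subset K$ for $0\le\lambda\le1$.

LEMMA 2.2. *If $H$ has no nonzero root and no expanding loop, then there is a nonempty, bounded, open, star-shaped set $K$ such that*

$$S(x)\subset K\quad\text{for all }x\in K. \tag{2.2}$$

*Proof.* Let $K$ consist of the open Euclidean unit ball and the endpoints of all chains that start in it. This set is open and satisfies (2.2). It is star-shaped because positive multiples of chains are chains. Suppose that a chain with $|x_0|<1$ had $|x_l|\ge2C_0$. Then $x_0\neq0$, and by Lemma 2.1 the chain could be continued to $2x_0$. This would be an expanding loop, so $K$ is bounded. Q.E.D.

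The construction of $K$ parallels the construction by Rota and Strang [8] of an invariant norm for a bounded semigroup of matrices. Here $K$ need not be convex.

We say that a polynomial map $H$ *involves all the variables* if there is no $v\ne0$ such that $H'(x)v=0$ for all $x$.

LEMMA 2.3. *A form of degree $m\ge2$ that involves all the variables and is not regular has an expanding loop, for every $\eta>0$.*

*Proof.* Suppose first that $H$ has no nonzero root. If $u\ne0$ and $H'(u)$ is singular, then $S(\lambda u)$ contains a line for each $\lambda>0$. The set $K$ of Lemma 2.2 cannot exist, so there is an expanding loop.

Now suppose that $H(v)=0$ with $v\ne0$. Choose $u$ with $H'(u)v\ne0$, and write

$$H(\xi u+\zeta v)=\sum_{k=0}^m c_k\,\xi^k\z^{m-k}\Big|_{z=\zeta},\qquad c_k\in R^n.$$

Then $c_0=0$ and $c_{m-1}=H'(u)v\neq0$. Hence the least index $i$ with $c_i\ne0$ satisfies $1\le i\le m-1$. The step from $(\xi,\zeta)$ to $(\alpha\xi,\alpha'\zeta)$ has residual

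$$\sum_{k\ge i}\big[k\alpha+(m-k)\alpha'-(m-1)\big]\,c_k\,\xi^k\zeta^{m-k}.$$

For fixed $(\alpha,\alpha')$ on the line

$$i\alpha+(m-i)\alpha'=m-1, \tag{2.3}$$

the first term vanishes, and the relative residual tends to zero with $\xi/\zeta$.

Take $(\alpha_1,\alpha_1')$ on this line with $\alpha_1$ large and positive, so that $\alpha_1'<0$. Let $(\alpha_2,\alpha_2')$ be the point of the line with positive coordinates and $\alpha_2/\alpha_2'=|\alpha_1'|/\alpha_1$. As $\alpha_1\to\infty$, this ratio tends to $i/(m-i)$, so $\alpha_2$ has a positive limit. We can therefore fix $\alpha_1$ so that

$$\alpha_1\alpha_2=-\alpha_1'\alpha_2'>1.$$

Start from $(\xi,1)$, and take four steps that use the two pairs alternately. They multiply both coordinates by $(\alpha_1\alpha_2)^2$, and they form a chain if $\xi>0$ is small enough. Q.E.D.

## 3. The barrier for homogeneous systems.

In this section, $n\ge3$ and $H$ is regular. We show that the sets $S(x)$ are large on average, and that for large $\eta$ they cannot all fit in a bounded invariant set.

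Let $B$ be the open unit ball of $\|\cdot\|$. For $x\ne0$, put

$$W(x)=\|H(x)\|\,H'(x)^{-1}B,\qquad\text{so that}\qquad S(x)=bx+\eta W(x).$$

The set $W(x)$ is convex and symmetric about the origin, and $W(\lambda x)=\lambda W(x)$ for $\lambda>0$. By Euler's identity, $x/m$ lies on its boundary.

LEMMA 3.1. *The map $H$ is one-to-one. For every nonempty, bounded, open, star-shaped set $K$,*

$$\int_K\operatorname{vol}W(x)\,dx\ \ge\ \frac{(\operatorname{vol}K)^2}{2m}.$$

*Proof.* On $R^n\setminus\{0\}$, the map $H$ is a proper local diffeomorphism, and hence a covering. This space is connected and simply connected because $n\ge3$. Thus $H$ is a diffeomorphism of it.

Let $A=\{1<|x|<e\}$, and let $du$ denote surface measure on the Euclidean unit sphere. The set $H(A)$ meets each ray from the origin in an interval whose endpoints have ratio $e^m$. Since

$$\operatorname{vol}W(x)=\frac{\|H(x)\|^n\operatorname{vol}B}{|\det H'(x)|},$$

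polar coordinates and the substitution $y=H(x)$ give

$$\int\frac{du}{\operatorname{vol}W(u)}=\int_A\frac{dx}{\operatorname{vol}W(x)}=\int_{H(A)}\frac{dy}{\|y\|^n\operatorname{vol}B}=\frac{m}{\operatorname{vol}B}\int\frac{du}{\|u\|^n}=mn.$$

Let $\varrho(u)=\sup\{\lambda:\lambda u\in K\}$. By the Cauchy–Schwarz inequality,

$$\int_K\operatorname{vol}W(x)\,dx=\frac1{2n}\int\varrho(u)^{2n}\operatorname{vol}W(u)\,du\ \ge\ \frac1{2mn^2}\Big(\int\varrho(u)^n\,du\Big)^2.$$

The last integral is $n\operatorname{vol}K$. Q.E.D.

We use the following case of the Riesz rearrangement inequality [7, Thm. 3.7]. If $A_1,A_2,A_3\subset R^n$ have finite measure, then the measure of

$$\{(u,v)\in A_1\times A_2:\ u+v\in A_3\}$$

does not decrease when each $A_i$ is replaced by the Euclidean ball of the same volume centered at the origin.

Define

$$\psi(\beta)=1-\beta^2\quad\text{for }0\le\beta\le1/\sqrt2,\qquad\psi(\beta)=\frac1{4\beta^2}\quad\text{for }\beta\ge1/\sqrt2.$$

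This function is decreasing, Lipschitz continuous and at most one.

LEMMA 3.2. *Let $K$ be as in Lemma 3.1, and let $\beta,\kappa>0$. Suppose that for each nonzero $x\in K$ there is a measurable set $Z(x)=-Z(x)$ with*

$$\beta x+Z(x)\subset K,\qquad\operatorname{vol}Z(x)\ge\kappa m\operatorname{vol}W(x).$$

*Then*

$$\kappa\le2(2\beta)^{-n}\qquad\text{and}\qquad\kappa\le2n\,\psi(\beta)^{(n-1)/2}. \tag{3.1}$$

*Proof.* Consider the open set

$$M(K)=\{(x,z):\ x\in K,\ \ \beta x+z\in K,\ \ \beta x-z\in K\}\subset R^{2n}.$$

Its section over $x$ contains $Z(x)$. By Lemma 3.1,

$$\operatorname{vol}M(K)\ge\tfrac12\kappa(\operatorname{vol}K)^2. \tag{3.2}$$

The linear map $(x,z)\mapsto(\beta x+z,\beta x-z)$ multiplies volume by $(2\beta)^n$. It carries $M(K)$ onto

$$\{(u,v)\in K\times K:\ u+v\in2\beta K\}.$$

This set has measure at most $(\operatorname{vol}K)^2$, which proves the first bound in (3.1). The second follows from the first if $\beta\ge1/\sqrt2$.

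Let $\beta<1/\sqrt2$. By the Riesz inequality and scaling, the ratio $\operatorname{vol}M(K)/(\operatorname{vol}K)^2$ is at most its value for the Euclidean unit ball. For that ball, the parallelogram law gives $|z|^2<1-\beta^2|x|^2$ on $M$. Therefore

$$\frac{\operatorname{vol}M(K)}{(\operatorname{vol}K)^2}\le n\int_0^1\rho^{n-1}(1-\beta^2\rho^2)^{n/2}\,d\rho\le n(1-\beta^2)^{(n-1)/2},$$

because $\rho^2(1-\beta^2\rho^2)$ is increasing on $[0,1]$. Now apply (3.2). Q.E.D.

Counting pairs of points by their midpoint is a classical way to study the symmetric subsets of a convex body; see Stein [9]. Szarek and Voiculescu [10] used rearrangement to obtain Pythagorean volume inequalities in high dimension. We apply these two ideas to the invariant set of Lemma 2.2.

THEOREM 3.3. *Let the norm be arbitrary, and let $n\ge8$. Every regular form of degree $m\ge2$ has an expanding loop if*

$$\eta>\tfrac34\cdot6^{1/n}.$$

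*Proof.* Suppose that there is no expanding loop, and take $K$ from Lemma 2.2. The degree is odd, since $H$ is one-to-one.

If $m=3$, apply Lemma 3.2 with $Z(x)=\eta W(x)$, $\beta=2/3$ and $\kappa=\eta^n/3$. The first bound in (3.1) gives $(4\eta/3)^n\le6$, contrary to hypothesis.

If $m\ge5$, we enlarge $Z(x)$ in the radial direction, to keep the estimate from deteriorating as $m$ grows. Put

$$a=\frac1m,\qquad\lambda=\frac{19}{20},\qquad\tau=\frac b{40},\qquad\beta=\frac{39b}{40},\qquad Z(x)=\lambda\eta W(x)+[-\tau,\tau]x.$$

Then $\beta-\tau=\lambda b$ and $\beta+\tau=b$. Hence

$$\beta x+Z(x)\subset\bigcup_{\lambda\le\nu\le1}\nu\,\big(bx+\eta W(x)\big)\subset K.$$

Among the chords of $W(x)$ parallel to $x$, the central one is the longest, and its length is $2|x|/m$. Adding the segment therefore multiplies the length of each such chord of $\lambda\eta W(x)$ by at least $1+m\tau$. Lemma 3.2 applies with

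$$\kappa=(\lambda\eta)^n(a+\tau)=(\lambda\eta)^n\,\frac{1+39a}{40}.$$

The first bound in (3.1) becomes

$$(4\eta/3)^n\,[c(1-a)]^n(1+39a)\le80,\qquad c=\tfrac34\cdot\tfrac{19}{20}\cdot\tfrac{39}{20}=1.389375.$$

On $0\le a\le1/5$ we have $c(1-a)>1$. The function $[c(1-a)]^8(1+39a)$ is log-concave there, and its values at the endpoints exceed $13.8$ and $20$. So $[c(1-a)]^n(1+39a)>40/3$ for $n\ge8$. This gives $(4\eta/3)^n<6$, again a contradiction. Q.E.D.

The bound in Theorem 3.3 is less than $0.94$ for $n\ge8$ and less than $0.9$ for $n\ge10$. It tends to $3/4$ as $n\to\infty$. For the Euclidean norm, we can do better by using a flat section of $S(x)$ that lies beyond its center.

THEOREM 3.4. *Let the norm be Euclidean. There is an absolute constant $C_1$ with the following property. Suppose that a regular homogeneous map of degree $m$, not necessarily polynomial, has no expanding loop.*

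(a) *If $1<\mu\le1+\sqrt2$ and $m\ge\mu$, then*

$$\eta^2\le\frac2{\mu+1}+C_1\frac{\log n}n.$$

(b) *If $m\ge3$, then*

$$\eta^2\le0.5049+C_1\frac{\log n}n.$$

*Proof.* Take $K$ from Lemma 2.2, and let

$$W_0(x)=\{w\in W(x):\ H'(x)w\perp H(x)\}.$$

This is an ellipsoid in a hyperplane transversal to $x$, and

$$W(x)\subset W_0(x)+[-1/m,1/m]x. \tag{3.3}$$

Fix $0\le\sigma<1$ such that $\beta_0=1-(1-\sigma)/m$ is at least $1/2$. We claim that

$$\eta^2\le\sigma^2+\psi(\beta_0)+C_1\frac{\log n}n. \tag{3.4}$$

We may assume that $\eta>\sigma$. Put $\gamma=(\eta^2-\sigma^2)^{1/2}$. For $w\in W_0(x)$,

$$H'(x)(\beta_0x+\gamma w-bx)=\sigma H(x)+\gamma H'(x)w,$$

and the two terms on the right are orthogonal. Hence $\beta_0x+\gamma W_0(x)\subset S(x)$.

Now put

$$\lambda=1-\frac1n,\qquad\tau=\frac{\beta_0}{2n},\qquad\beta=\beta_0-\tau,\qquad Z(x)=\lambda\gamma W_0(x)+[-\tau,\tau]x.$$

For nonzero $x\in K$,

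$$\beta x+Z(x)\subset\bigcup_{\lambda\le\nu\le1}\nu\,\big(\beta_0x+\gamma W_0(x)\big)\subset K.$$

Comparing $Z(x)$ with the cylinder in (3.3), we see that Lemma 3.2 applies with

$$\kappa=\tau(\lambda\gamma)^{n-1}\ge\frac{\gamma^{n-1}}{4en}.$$

The second bound in (3.1) gives

$$\gamma^2\le(8en^2)^{2/(n-1)}\,\psi(\beta).$$

Since $|\beta-\beta_0|\le1/(2n)$ and $\psi$ is bounded and Lipschitz continuous, (3.4) follows.

For (a), take $\sigma=1/(\mu+1)$. Then $\beta_0\ge\mu/(\mu+1)$, and this last number lies in $(1/2,1/\sqrt2\,]$. Thus

$$\sigma^2+\psi(\beta_0)\le\frac1{(\mu+1)^2}+1-\frac{\mu^2}{(\mu+1)^2}=\frac2{\mu+1}.$$

For (b), take $\sigma=1/5$. Then $\beta_0\ge11/15$, and

$$\sigma^2+\psi(\beta_0)\le\frac1{25}+\frac{225}{484}<0.5049.\qquad\text{Q.E.D.}$$

Since $0.711^2>0.5055$, we can fix an integer $n_0\ge3$ such that the bound in Theorem 3.4(b) is less than $0.711^2$ for all $n\ge n_0$.

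DEFINITION. The forcing term $\eta$ is *above the barrier* if either

(1) $n\ge8$ and $\eta>\frac34\cdot6^{1/n}$, the norm being arbitrary; or

(2) $n\ge n_0$, $\eta\ge0.711$, and the norm is Euclidean.

COROLLARY 3.5. *If $\eta$ is above the barrier, then every form of degree at least two that involves all the variables has an expanding loop.*

*Proof.* If the form is not regular, use Lemma 2.3. If it is regular, then it is one-to-one, so its degree is odd and at least three. Use Theorem 3.3 or Theorem 3.4(b). Q.E.D.

## 4. Applications.

In this section, we transfer these results to maps that are homogeneous only to leading order, either at infinity or at a root. We place the root at the origin.

DEFINITION. A homogeneous map $H$ of degree $m$ is the *principal part* of $F$ at the origin if, for each $x\ne0$,

$$\rho^{-m}F(\rho x)\to H(x)\quad\text{and}\quad\rho^{1-m}F'(\rho x)\to H'(x)\qquad\text{as }\rho\to0^+.$$

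It is the principal part at infinity if the same limits hold as $\rho\to\infty$.

DEFINITION. A root is *unstable* if there is a $\delta>0$ such that $\eta$-sequences starting arbitrarily close to it reach a distance at least $\delta$ from it.

The estimate (1.2) cannot hold near an unstable root.

LEMMA 4.1. *Suppose that $H$ has an expanding loop.*

(a) *If $H$ is the principal part of $F$ at infinity, then some $\eta$-sequence of $F$ tends to infinity.*

(b) *If $H$ is the principal part of $F$ at the root $0$, then this root is unstable, and every neighborhood of it contains a periodic $\eta$-sequence.*

*Proof.* A chain of $H$ is defined by finitely many strict inequalities. Its multiple by $\rho$ is therefore an $\eta$-sequence of $F$ for all large $\rho$ in case (a), and for all small $\rho>0$ in case (b).

Let the loop lead from $x_0$ to $\Lambda x_0$. Joining its multiples by $\rho,\Lambda\rho,\Lambda^2\rho,\dots$ proves (a). In case (b), fix a small $\rho_0$. The same construction leads from $\Lambda^{-j}\rho_0x_0$ to $\rho_0x_0$ for every $j$, so the root is unstable.

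Finally, $\nu x\in S(x)$ whenever $H(x)\ne0$ and $|\nu-b|<\eta/m$. Every sufficiently small positive number is a product of such positive factors $\nu$. After enough repetitions of the loop, radial steps therefore lead back to $x_0$. Small multiples of this closed chain give periodic $\eta$-sequences of $F$. Q.E.D.

THEOREM 4.2. *Let $\eta$ be above the barrier, and let $F$ be a polynomial map of degree $m\ge2$. Then there is no constant $C$ such that*

$$\|x_k\|\le C(1+\|x_0\|)$$

*for all $\eta$-sequences. If the part of $F$ of degree $m$ involves all the variables, then some $\eta$-sequence tends to infinity.*

*Proof.* The part $H$ of degree $m$ is the principal part at infinity. If it involves all the variables, apply Corollary 3.5 and Lemma 4.1(a).

Otherwise there is a $v\ne0$ with $H'(x)v=0$ for all $x$. Choose $u$ with $H(u)\neq0$. For every $L>0$, the pair $u,\ bu+Lv$ is a chain of $H$. Its large multiples are $\eta$-sequences of $F$. Since $L$ is arbitrary, no constant $C$ exists. Q.E.D.

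This proves (A). Newton's method itself converges globally on some large classes of nonlinear systems, and inexact Newton methods can be made globally convergent under suitable hypotheses by backtracking (see Eisenstat and Walker [2]). Theorem 4.2 shows that, above the barrier, the test (1.1) alone cannot give a global estimate (1.2) for even one nonaffine polynomial system.

THEOREM 4.3. *Let $\eta$ be above the barrier. Let $F$ be $C^\infty$ near a root at which its Taylor series is not zero. If the Jacobian at the root is singular, then the root is unstable. If, in addition, the lowest nonzero term of the Taylor series involves all the variables, then every neighborhood of the root contains a periodic $\eta$-sequence.*

*Proof.* Let $H$ be the lowest nonzero term, and let $m\ge1$ be its degree. Then

$$F(x)=H(x)+O(|x|^{m+1}),\qquad F'(x)=H'(x)+O(|x|^m).$$

If $H$ involves all the variables, then $m\ge2$, because $F'(0)$ is singular. Corollary 3.5 and Lemma 4.1(b) give both conclusions.

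Otherwise, choose $v\ne0$ with $H'(x)v=0$ for all $x$, and choose $u$ with $H(u)\ne0$. Put $x=\rho u$ and $z=(1-1/m)x+\delta v$. As $\rho\to0^+$,

$$F(x)+F'(x)(z-x)=\Big[F(x)-\frac1mF'(x)x\Big]+\delta F'(x)v=O(\rho^{m+1})+\delta\,O(\rho^m),$$

whereas $\|F(x)\|\sim\rho^m\|H(u)\|$. Fix $\delta>0$ small enough. The step from $x$ to $z$ then satisfies (1.1) for all small $\rho$. Since $z\to\delta v$, the root is unstable. Q.E.D.

This proves (B). Together with [1, Thm. 2.3], it shows that for such maps the local estimate (1.2), at a single forcing term above the barrier, is *equivalent* to nonsingularity of the Jacobian. There is no conflict with the convergence results at singular roots of Griewank [5] and of Kelley and Xue [6], which restrict the initial guess or the steps.

The rates of convergence in [1] are stated for maps whose Jacobian is Hölder continuous with exponent $p$ at the root. The homogeneous maps of degree $1+p$ are of this kind, and for them our estimate is asymptotically exact.

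THEOREM 4.4. *Let the norm be Euclidean, let $0<p\le1$, and put*

$$\eta_p=\sqrt{\frac2{2+p}}.$$

(a) *If $\eta>\eta_p$, then for all $n$ larger than a bound depending only on $\eta$ and $p$, the following hold. Every root at which $F$ has a regular principal part of degree at least $1+p$ is unstable. Every $F$ with such a principal part at infinity has an $\eta$-sequence that tends to infinity.*

(b) *If $\eta<\eta_p$, then in every dimension the maps $|x|^px$ and $x+|x|^px$ satisfy (1.2) for all $\eta$-sequences.*

*Proof.* Part (a) follows from Theorem 3.4(a), with $\mu=1+p$, and Lemma 4.1. Part (b) is (A.1) of the appendix with $m=1+p$. Q.E.D.

The same argument would give the exact limit $1/\sqrt2$ in Theorems 4.2 and 4.3 if Theorem 3.4(a) held for $\mu=3$. Our proof stops at $\mu=1+\sqrt2$, which accounts for the remaining gap.

## 5. Dependence of the radius of convergence on the forcing term.

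Theorem 4.2 needs some assumption on the form of $F$. For each fixed $\eta<1$, there are nonaffine analytic maps that satisfy (1.2) globally (see the appendix). In this section, we show that no nonlinear map is suitable for all $\eta<1$ at once, even on a small fixed neighborhood of a nonsingular root.

THEOREM 5.1. *Let the norm be Euclidean, and let $n\ge2$. Suppose that $F$ is $C^1$ near a root $x^*$ and that $F'(x^*)$ is nonsingular. The following are equivalent.*

(a) *There is a neighborhood $V$ of $x^*$ such that, for every $\eta<1$, every infinite $\eta$-sequence starting in $V$ converges to $x^*$.*

(b) *$F$ is affine near $x^*$.*

*Proof.* If (b) holds, take $V$ to be a small ellipsoid $\{|F'(x^*)(x-x^*)|<\delta\}$. Each step from $V$ stays in $V$ and reduces $|F|$ by at least the factor $\eta$.

Assume (a). Let $G$ be the local inverse of $F$, defined on a ball $D$ about the origin with $G(D)\subset V$. If $\rho>0$ is small, $|y|=\rho$ and $|r|<\rho$, then

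$$z=G(y)+G'(y)(r-y)$$

lies in $G(D)$. The step from $G(y)$ to $z$ has residual $r$, so its relative residual is less than one. We claim that

$$|F(z)|\le\rho. \tag{5.1}$$

If not, then since $n\ge2$ there is a $C^1$ path $y(s)$ in $D$ from $F(z)$ to $y$ along which $\langle y(s),y'(s)\rangle<0$. The step from $G(y(s))$ to $G(y(s+h))$ has residual

$$y(s)+hy'(s)+o(h),$$

uniformly in $s$. For small $h>0$, its norm is less than $|y(s)|$. Finitely many steps with relative residuals less than one thus lead from $z$ back to $G(y)$. This gives a periodic $\eta$-sequence for some $\eta<1$, contrary to (a). Hence (5.1) holds, and by continuity it holds for $|r|\le\rho$.

Let $g$ be a component of $G$, and let $[c-w,c+w]$ be its range on the ball $|y|\le\rho$. Since $\nabla g$ does not vanish, $w>0$ and both extremes are attained on the sphere $|y|=\rho$. Put $\phi(u)=(g(\rho u)-c)/w$. By (5.1),

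$$|\phi(u)+\langle\nabla\phi(u),r-u\rangle|\le1\qquad\text{for }|u|=1,\ |r|\le1.$$

Write $\phi_\nu$ for the radial derivative and $\nabla_T\phi$ for the tangential gradient. Maximizing over $r$ and using the triangle inequality in $R^2$, we obtain, on the unit sphere,

$$\sqrt{\phi^2+|\nabla_T\phi|^2}\ \le\ |\phi-\phi_\nu|+\sqrt{\phi_\nu^2+|\nabla_T\phi|^2}\ \le\ 1. \tag{5.2}$$

It follows that $\arccos\phi$ is Lipschitz with constant one for the geodesic distance. It takes the values $0$ and $\pi$, at points $u_+$ and $u_-$ say. These points must be antipodal, and $\arccos\phi(u)$ must equal the distance from $u$ to $u_+$. Thus $\phi(u)=\langle u,u_+\rangle$ on the sphere.

Equality now holds throughout (5.2). This forces $\phi_\nu=\phi$ wherever $\nabla_T\phi\ne0$, and hence everywhere on the sphere by continuity. So $\nabla\phi=u_+$ on the sphere.

We have shown that $\nabla g(y)=q(|y|)$ near the origin, for a continuous vector function $q$, and that $g(\rho u)=c+\rho\langle q(\rho),u\rangle$ for $|u|=1$. Integrating along rays gives a second expression,

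$$g(\rho u)=g(0)+\Big\langle\int_0^\rho q(s)\,ds,\ u\Big\rangle.$$

Comparing the odd parts in $u$, we find $\rho q(\rho)=\int_0^\rho q(s)\,ds$. Therefore $\rho^{-1}\int_0^\rho q$ has derivative zero, and $q$ is constant. Each component of $G$ is affine near the origin, which proves (b). Q.E.D.

The outer inequality in (5.2) is of the type familiar from the Bernstein–Szegő inequality for trigonometric polynomials of degree one. The radii of convergence obtained in [1] and by Ypma [11] shrink to zero as $\eta\to1$. Theorem 5.1 shows that, in its setting, some such shrinking occurs for every map that is not locally affine.

## Appendix: Examples.

All norms below are Euclidean.

*Radial maps.* Let $F(x)=(c+|x|^{m-1})x$, where $c\ge0$ and $m>1$. Fix $x\ne0$, and put $f=c+|x|^{m-1}$. The Jacobian multiplies vectors orthogonal to $x$ by $f$, and it multiplies $x$ by $df$, where

$$d=\frac{c+m|x|^{m-1}}{f}\in(1,m].$$

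An admissible residual has the form $f(\sigma x+w)$, with $w\perp x$ and $\sigma^2|x|^2+|w|^2\le\eta^2|x|^2$. The next iterate is $z=(1-(1-\sigma)/d)\,x+w$. Since

$$\Big(1-\frac{1-\sigma}d\Big)^2-\sigma^2=\frac{d-1}{d+1}-\Big(1-\frac1{d^2}\Big)\Big(\sigma-\frac1{d+1}\Big)^2,$$

we obtain

$$|z|^2\le\Big(\eta^2+\frac{m-1}{m+1}\Big)|x|^2. \tag{A.1}$$

Thus (1.2) holds globally whenever $\eta^2<2/(m+1)$. The case $m=3$ gives (1.3).

*Two unknowns.* Identify $R^2$ with the complex plane, and let $F(z)=z^2$. The admissible steps are $z\mapsto(1-\lambda/2)z$ with $|\lambda-1|\le\eta$. Each reduces $|z|$ by at least the factor $(1+\eta)/2$. So (A) and (B) fail in the plane for every $\eta<1$.

*A map that is not polynomial.* Let $F_i(x)=x_i+\delta\sin x_i$, with $0<\delta<1$. Then $|F(x)|\le(1+\delta)|x|$ and $|F'(x)x-F(x)|\le2\delta|x|$. Each admissible point $z$ therefore satisfies

$$|z|\le\frac{\eta(1+\delta)+2\delta}{1-\delta}\,|x|.$$

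For any given $\eta<1$, the estimate (1.2) holds globally once $\delta$ is small enough.

*One unknown.* Let $F(x)=x^2-1$ and $x>0$. The admissible points are

$$\Big(1-\frac\lambda2\Big)x+\frac\lambda2\cdot\frac1x,\qquad|\lambda-1|\le\eta.$$

For $x\neq1$ they lie strictly between $x$ and $1/x$, so $\max(x,1/x)$ decreases. By compactness, every infinite $\eta$-sequence with $x_0>0$ converges to $1$, for every $\eta<1$. So Theorem 5.1 fails for $n=1$.
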